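# The Stiffness Exponents of Bellman Iterates on Hölder Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the $C^{2,\alpha}$ norm of an optimal Q-function can grow when a uniformly elliptic control problem is discretized with time step $\delta\to0$. Qi (2026) bounds this norm by $\delta^{-(1+\alpha)/2}$ and derives a stiffness–complexity trade-off from that bound. Under the same assumptions, we prove that the possible growth exponents at a fixed horizon form exactly the interval $[0,\alpha/2)$ in every dimension $d\ge2$. The norm stays bounded if $d=1$ or if the volatility is not controlled. The upper bound is an Evans–Krylov estimate for Bellman iterates that is uniform in the time step. Each positive exponent is realized by one fixed problem with a scalar action, no drift and a smooth reward.

**Keywords:** Q-Learning Theory, Bellman Iterates, Stiffness, Evans–Krylov Estimates, Lower Bounds, Coupling.

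## 1 Introduction

This paper asks how rough the targets of Q-learning become when decisions are made at high frequency. Each Bellman update first maximizes over actions, which creates kinks, and then runs a diffusion for a time $\delta$, which smooths them. As $\delta\to0$, each update smooths less, but there are more updates and the kinks are weaker.

Qi (2026) studies this competition one update at a time. A diffusion step maps Lipschitz functions into $C^{2,\alpha}$ with norm $O(\delta^{-(1+\alpha)/2})$, and the value iterates are uniformly Lipschitz. The resulting bound on the iterates determines the stiffness factor in that paper's resource estimates. Its final discussion suggests that semi-convexity might improve this factor.

We find exactly how much improvement is possible. The exponent $(1+\alpha)/2$ is correct for the first update. At any fixed distance from the terminal time, the exponent is strictly below $\alpha/2$, and every nonnegative value below $\alpha/2$ occurs. In our examples, stiffness appears where a ball in which low volatility is optimal collapses to a point.

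### 1.1 Main Contributions

First, we prove a second-order estimate that is uniform in $\delta$ (Theorem 3). Away from the terminal time, the iterates have bounded Hessians, and their $C^{2,\alpha}$ norms are $O(\delta^{-(\alpha-\beta)/2})$ for some $\beta>0$. One can take $\beta=\alpha$ in dimension one and for uncontrolled volatility.

Second, for every $d\ge2$ and $0<\beta\le\alpha$ we construct a problem whose norm is $\delta^{-(\alpha-\beta)/2+o(1)}$ (Theorem 5). The problem does not depend on $\delta$. For fixed $\beta$, the controller only needs to vary the volatility by a factor $1+O(d^{-1/2})$.

Together, the two results identify all possible exponents (Corollary 6). They concern the regularity of the exact targets. We do not claim a lower bound on the size of arbitrary neural networks.

### 1.2 Literature Review

Tallec et al. (2019) describe the degeneration of Q-learning at small time steps. Krylov (1999) and Jakobsen et al. (2019) bound the error caused by piecewise constant controls. Those bounds are in the uniform norm, whereas stiffness concerns second derivatives on the scale $\sqrt\delta$.

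For convex equations in continuous time, $C^{2,\beta}$ regularity with a small exponent is due to Evans (1982) and Krylov (1983). Holtby (2000) and Kuo and Trudinger (2002) obtain Schauder-type estimates for certain nonlinear elliptic difference equations on lattices. For elliptic dynamic programming equations, Arroyo et al. (2022) prove asymptotic Hölder estimates, and Blanc et al. (2022) prove asymptotic $C^{1,\gamma}$ estimates. Our upper bound adapts the compactness methods of Caffarelli (1989), Avellaneda and Lin (1989) and Simon (1997). It also uses the reflection coupling of Lindvall and Rogers (1986), in the form given by Priola and Wang (2006).

Singular solutions of continuous Bellman equations are known. Caffarelli and Stefanelli (2008) construct self-similar solutions for two diffusivities. Kriventsov and Soria-Carro (2024, Section 8) match Kummer functions to obtain profiles of homogeneity below one for $d\ge3$. Fernández-Real (2026) constructs elliptic examples in $\mathbb R^4$ with any prescribed Hessian exponent in $(0,1)$.

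Our continuous profile follows the first two of these constructions, and the new part is the analysis of its Bellman iterates. Even a uniform error of order $\delta$ resolves the singularity $|x|^{2+\beta}$ only down to the scale $\delta^{1/(2+\beta)}$. The exact exponent requires the much smaller scale $\sqrt\delta$. We reach it by proving that the discretization error is almost constant near the singularity.

## 2 Preliminaries and Problem Formulation

### 2.1 The Stochastic Control Problem

Actions lie in a compact set $\mathcal A\subset\mathbb R^{d_a}$, and the state in $\mathbb R^d$ follows
$$dX_s=b(s,X_s,a_s)\,ds+\sigma(s,X_s,a_s)\,dW_s .$$
The controller maximizes $\mathbb E[\int_t^T r(s,X_s,a_s)\,ds+g(X_T)]$, with optimal value $V^*(t,x)$. Write $A=\frac12\sigma\sigma^\top$ and $\mathcal L^a=\operatorname{Tr}(AD^2)+b\cdot D$, where $D$ is the derivative in $x$. The $\alpha$-Hölder seminorm is $[\,\cdot\,]_\alpha$.

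### 2.2 Assumptions: Ellipticity and Regularity

We use the hypotheses of Qi (2026), with $\alpha\in(0,1)$.

**Assumption 1 (Coefficients).** The functions $b,\sigma,r$ are bounded by $K$, are $K$-Lipschitz in $(x,a)$, and are $\alpha/2$-Hölder in $t$ with constant $K$. The payoff $g$ is bounded by $K$ and is $K$-Lipschitz. Finally, $\lambda I\le A\le\Lambda I$ with $\lambda>0$.

### 2.3 Bellman Iterates and the Stiffness Exponent

Let $\delta=T/N\le1$ and $\mathbb T=\{0,\delta,\dots,T\}$. Starting from $V(T,\cdot)=g$, define for $t\in\mathbb T\setminus\{T\}$
$$Q(t,x,a)=\mathbb E_{t,x}\Big[\int_t^{t+\delta}r(s,X_s,a)\,ds+V(t+\delta,X_{t+\delta})\Big],\qquad V(t,x)=\max_aQ(t,x,a),$$
where the action $a$ is held during the step. The $k$-th iterate is $Q^{(k)}=Q(T-k\delta,\cdot,\cdot)$.

A *grid control* is an adapted control that is constant on each step. The *greedy control* uses a measurable maximizer of $Q$. Along grid times, $V(s,X_s)+\int_t^sr$ is a supermartingale under every grid control and a martingale under the greedy one. Standard SDE estimates then give, uniformly in $\delta$,
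$$|V|+|Q|+|DQ|\le C,\qquad |V(t,x)-V(s,y)|\le C\big(|t-s|^{1/2}+|x-y|\big).\tag{1}$$

**Definition 2 (Stiffness Exponent).** The stiffness exponent of a control problem is
$$\zeta_\alpha=\limsup_{\delta=T/N\to0}\frac{\log\big(1+\sup_a\|Q^{(N)}(\cdot,a)\|_{C^{2,\alpha}(\mathbb R^d)}\big)}{\log(1/\delta)} .$$

The estimate of Qi (2026) gives $\zeta_\alpha\le(1+\alpha)/2$.

## 3 Regularity of the Bellman Iterates

Let $\bar\beta=\bar\beta(d,\lambda,\Lambda)\in(0,1)$ be an exponent for which the parabolic Evans–Krylov estimate holds. We recall that estimate in Appendix A.

**Theorem 3 (Smoothing Uniformly in the Time Step).** *Suppose Assumption 1 holds, and let $0<\beta\le\alpha$. Suppose that $\beta<\bar\beta$, or that $d=1$, or that $\sigma$ does not depend on $a$. Then for $1\le k\le N$ and $a\in\mathcal A$,*
$$\|D^2Q^{(k)}(\cdot,a)\|_\infty\le C(k\delta)^{-\frac12},\qquad [D^2Q^{(k)}(\cdot,a)]_\alpha\le C(k\delta)^{-\frac{1+\beta}2}\,\delta^{-\frac{\alpha-\beta}2}.\tag{2}$$
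*The constant depends only on $d,\lambda,\Lambda,K,T,\alpha,\beta$.*

*Proof.* See Appendix B. ∎

**Remark 4 (The Terminal Layer).** The second bound in (2) is the bound of Qi (2026) multiplied by $k^{-(1+\beta)/2}$. There can be no gain at $k=1$. For Brownian motion with $r=0$ and $g=\min(|x_1|,1)$, the Hessian of $Q^{(1)}$ changes by order $\delta^{-1/2}$ over a distance $\sqrt\delta$. However, $\delta\sum_k(k\delta)^{-(1+\beta)/2}\le C$. The average of the $C^{2,\alpha}$ norms of all $N$ iterates is therefore also $O(\delta^{-(\alpha-\beta)/2})$.

## 4 Lower Bound Analysis

### 4.1 Main Theorem: Every Exponent Below $\alpha/2$ Occurs

**Theorem 5 (Exact Stiffness under Volatility Control).** *Let $d\ge2$ and $0<\beta<1$. There are numbers $0<\lambda<\Lambda$, a reward $r\in C_b^\infty$, and a compactly supported payoff $g\in\bigcap_{\alpha<1}C^{2,\alpha}$ such that the problem*
$$T=1,\qquad\mathcal A=[\lambda,\Lambda],\qquad dX_s=\sqrt{2a_s}\,dW_s$$
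*has the following properties. The asymptotics are as $\delta\to0$, uniformly in $a$.*

*(i) For every $\alpha\in[\beta,1)$,*
$$[D^2Q^{(N)}(\cdot,a)]_\alpha=\delta^{-\frac{\alpha-\beta}2+o(1)} .$$
*The same holds for the seminorm on any fixed ball centered at the origin.*

*(ii) The values satisfy $0\le V^*-V\le C\delta$, while*
$$\|D^2Q^{(N)}(\cdot,a)-D^2V^*(0,\cdot)\|_\infty=\delta^{\frac\beta2+o(1)}.$$

*(iii) If $\beta d>4$, then $\Lambda/\lambda\le(\sqrt{\beta d}+2)/(\sqrt{\beta d}-2)$.*

*Proof.* See Appendices C and D. ∎

**Corollary 6 (All Stiffness Exponents).** *Fix $\alpha\in(0,1)$. Over all problems satisfying Assumption 1 for some constants, the set of values of $\zeta_\alpha$ is $\{0\}$ if $d=1$ and $[0,\alpha/2)$ if $d\ge2$.*

*Proof.* Theorem 3 and (1) give $\zeta_\alpha<\alpha/2$, and $\zeta_\alpha=0$ if $d=1$. For $d\ge2$ and $\zeta\in[0,\alpha/2)$, apply Theorem 5 with $\beta=\alpha-2\zeta$. ∎

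**Remark 7 (The Stiffness Scaling Factor).** The width calculation of Qi (2026) converts a Hölder radius $\delta^{-\zeta}$ into a factor $\delta^{-\gamma d}$, with $\gamma=(1+\zeta)/(2+\alpha)$. The value used there is $\gamma=(3+\alpha)/(4+2\alpha)$. For $d\ge2$, the true exponents correspond exactly to
$$\frac1{2+\alpha}\le\gamma<\frac12 .$$
Thus the heat-kernel value $1/2$, suggested in that paper's discussion of semi-convexity, is the supremum. No estimate of the $C^{2,\alpha}$ radius that holds for all admissible problems can produce a smaller value.

## 5 Conclusion

Away from the terminal time, Bellman iterates are smoother than the one-step estimate indicates, by a factor of more than $\delta^{-1/2}$. The remaining stiffness requires controlled volatility and at least two state variables, and it can have any exponent below $\alpha/2$. We have not determined the largest exponent for a prescribed dimension and ellipticity ratio. It is natural to ask whether it equals $(\alpha-\beta_*)^+/2$, where $\beta_*$ is the optimal Evans–Krylov exponent of that class.

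## Appendix A. Auxiliary Estimates

Throughout the appendices, $c$ and $C$ are positive constants independent of $\delta$.

**Lemma 8 (Hitting Zero).** *Let $Z=Z_0+M+J$ on $[0,h]$, where $Z_0\ge0$, $M$ is a continuous local martingale, $J$ is continuous and of finite variation, and $M_0=J_0=0$. Let $J^\uparrow$ be the positive variation of $J$, and let $\tau_0$ be the first zero of $Z$. Then for $q>0$,*
$$\mathbb P(\tau_0>h,\ \langle M\rangle_h\ge q)\le3q^{-1/2}\,\mathbb E[Z_0+J^\uparrow_h].$$

*Proof.* Up to $\tau_0$, the process $\Xi=\exp(-Z/\sqrt q-\langle M\rangle/(2q))$ lies in $(0,1]$ and satisfies $d\Xi=-q^{-1/2}\Xi\,(dM+dJ)$. By localization, $\mathbb E[1-\Xi_{\tau_0\wedge h}]\le q^{-1/2}\mathbb E[Z_0+J_h^\uparrow]$. On the stated event, $1-\Xi_h\ge1-e^{-1/2}>1/3$. ∎

The value functions depend on $\sigma$ only through $A$. We may therefore realize the noise as $\sqrt\lambda\,dW+\tilde\sigma\,dW'$, with independent Brownian motions $W,W'$ and $\tilde\sigma=(2A-\lambda I)^{1/2}$. This matrix is Lipschitz in $x$.

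**Lemma 9 (Copying a Control).** *Let $Y$ start from $(t,y)$ under a grid control. For every $x$ there is a controlled process $X$ from $(t,x)$, using the same actions, such that for $t<s\le T$,*
$$\mathbb E|X_s-Y_s|\le C|x-y|,\qquad\mathbb P(X_s\ne Y_s)\le C|x-y|/\sqrt{s-t}.$$

*Proof.* Drive $X$ by the same $W'$, and reflect the increments of $W$ in the hyperplane orthogonal to $X-Y$. After the processes meet, set $X=Y$. Before that time, Itô's formula shows that $|X-Y|$ has drift at most $C|X-Y|$ and quadratic variation rate at least $4\lambda$. Hence $e^{-C(s-t)}|X_s-Y_s|$ is a nonnegative supermartingale, which gives the first bound. Lemma 8 with $q=c(s-t)$ gives the second. ∎

Let $F$ be a convex function of symmetric matrices such that $\lambda\operatorname{Tr}P\le F(M+P)-F(M)\le\Lambda\operatorname{Tr}P$ for $P\ge0$. Write $\mathcal D_R=[s_0,s_0+R^2]\times B_R$. We use two published estimates.

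- **Evans–Krylov estimate** (Krylov, 1983; Wang, 1992). A viscosity solution of $v_s+F(D^2v)=0$ near $\mathcal D_{2R}$ is classical. With parabolic Hölder seminorms,
$$\|(v_s,D^2v)\|_{\infty;\mathcal D_R}+R^{\bar\beta}[(v_s,D^2v)]_{\bar\beta;\mathcal D_R}\le C\big(R^{-2}\|v\|_{\infty;\mathcal D_{2R}}+|F(0)|\big).\tag{3}$$
- **One-dimensional gradient estimate** (Kruzhkov, 1967). If $d=1$ and $\phi$ is a classical solution of $\phi_s+a(s,y)\phi_{yy}=0$ with $\lambda\le a\le\Lambda$, then $\|\phi_y\|_{\infty;\mathcal D_R}\le C(\lambda,\Lambda)R^{-1}\|\phi\|_{\infty;\mathcal D_{2R}}$.

Let $\mathcal P$ be the space spanned by the time variable and the polynomials of degree at most two in space. Put $\langle s,y\rangle=1+\sqrt s+|y|$.

**Lemma 10 (Liouville Property).** *Let $v\in C([0,\infty)\times\mathbb R^d)$ be a viscosity solution of $v_s+F(D^2v)=0$ for $s>0$, with $|v|\le C\langle s,y\rangle^{2+\beta}$ and $0<\beta<1$. If $\beta<\bar\beta$, or $F$ is affine, or $d=1$, then $v\in\mathcal P$.*

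*Proof.* In the first case, let $R\to\infty$ in (3). For affine $F$, estimate (3) holds with exponent $1$, so the same argument applies.

Let $d=1$. By (3), $|v_s|\le C\langle s,y\rangle^\beta$. For fixed $h>0$, the difference $v(s+h,y)-v(s,y)$ thus has growth of order $\beta<1$, and it solves a linear equation of the form above. The gradient estimate makes it constant in $y$, and the equation then makes it constant in $s$. So $v_s$ is constant. Since $F$ is strictly increasing, $v_{yy}$ is constant too. ∎

## Appendix B. Proof of Theorem 3

### B.1 Quadratic Approximation above the Diffusion Scale

For $z=(t,x)$ with $t\in\mathbb T\setminus\{T\}$ and for $\rho\ge\sqrt\delta$, put
$$\mathcal C_\rho(z)=(\mathbb T\cap[t,t+\rho^2])\times B_\rho(x),\qquad\mathcal E(z,\rho)=\min_{p\in\mathcal P}\sup_{\mathcal C_\rho(z)}|V-p|.$$
Let $p_{z,\rho}$ be a minimizer. The cylinder contains at least two time levels. Hence every $p\in\mathcal P$ satisfies, for $R\ge\rho$,
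$$\sup_{\mathcal C_R(z)}|p|\le C(R/\rho)^2\sup_{\mathcal C_\rho(z)}|p|,\qquad\rho|Dp(z)|+\rho^2|D^2p|\le C\sup_{\mathcal C_\rho(z)}|p|.$$
By (1), it follows that $\mathcal E(z,\rho)\le C\rho$, $|Dp_{z,\rho}(z)|\le C$ and $|D^2p_{z,\rho}|\le C/\rho$.

Suppose that $\mathcal E(z,R)\le GR^{2+\beta}$ for all $R\ge\rho$. Summing the differences of the minimizers at radii $\rho,2\rho,4\rho,\dots$ gives, for every $R\ge\rho$,
$$\sup_{\mathcal C_R(z)}|V-p_{z,\rho}|\le CGR^{2+\beta},\qquad|D^2p_{z,\rho}|\le C(GR^\beta+R^{-1}).\tag{4}$$

**Proposition 11.** *Under the hypotheses of Theorem 3, there are $n_0$ and $C$ such that*
$$\mathcal E(z,\rho)\le C(T-t)^{-\frac{1+\beta}2}\rho^{2+\beta}\qquad\text{for all }z\text{ and all }\rho\ge n_0\sqrt\delta .$$

*Proof.* **(i) Rescaling.** Suppose not. For each $n$ there are then a problem with the given structural constants and a step $\delta_n$ such that
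$$\Theta_n:=\sup_{z,\ \rho\ge n\sqrt{\delta_n}}(T-t)^{\frac{1+\beta}2}\rho^{-2-\beta}\mathcal E(z,\rho)\ge n.$$
Each term is at most $C(\sqrt{T-t}/\rho)^{1+\beta}$, so $\Theta_n$ is finite. Choose $z_n=(t_n,x_n)$ and $\rho_n$ attaining at least $\Theta_n/2$, and put $\tau_n=T-t_n$. The same bound gives $\rho_n/\sqrt{\tau_n}\to0$. Define
$$p_n=p_{z_n,\rho_n},\qquad\mu_n=\Theta_n\tau_n^{-\frac{1+\beta}2}\rho_n^{2+\beta},\qquad v_n(s,y)=\frac{(V-p_n)(t_n+\rho_n^2s,\ x_n+\rho_ny)}{\mu_n}.$$
The rescaled step is $h_n=\delta_n/\rho_n^2\to0$, and the rescaled horizon tends to infinity. By (4), $|v_n|\le C\langle s,y\rangle^{2+\beta}$. On the unit cylinder, $v_n$ has distance at least $1/2$ from $\mathcal P$.

**(ii) Freezing the reward.** By Itô's formula, $v_n$ obeys the Bellman recursion with the rescaled matrix $A_n$, drift $\rho_nb$, and reward
$$f_n=\rho_n^2\mu_n^{-1}(\partial_tp_n+\mathcal L^ap_n+r).$$
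For fixed $\eta>0$ and large $n$, (4) with $R=\eta\sqrt{\tau_n}$ gives $|D^2p_n|\le C\tau_n^{-1/2}(\Theta_n\eta^\beta+\eta^{-1})$. Thus $1+|D^2p_n|=o(\Theta_n\tau_n^{-1/2})$. Since $\beta\le\alpha$, Assumption 1 yields, uniformly in $a$,
$$|f_n(s,y,a)-f_n(0,0,a)|\le C\rho_n^{2+\alpha}\mu_n^{-1}(1+|D^2p_n|)\langle s,y\rangle=o(1)\langle s,y\rangle.\tag{5}$$

**(iii) Compactness.** Fix a bounded set of points $(s,y)$. Run the greedy control from $(s,y')$ and copy it from $(s,y)$, as in Lemma 9, for a grid duration between $1$ and $2$. The terms $f_n(0,0,a)$ cancel. The growth bound, (5) and Cauchy–Schwarz give
$$|v_n(s,y)-v_n(s,y')|\le C|y-y'|^{1/2}+o(1).$$
Let $m_n=\max_af_n(0,0,a)$. For grid times $s<s'$, dynamic programming gives
$$|v_n(s,y)-v_n(s',y)-(s'-s)m_n|\le\sup\mathbb E|v_n(s',X_{s'})-v_n(s',y)|+o(1),$$
where the supremum is over grid controls. The right side is at most $C(s'-s)^{1/4}+o(1)$. Taking $s'-s$ near $1$ shows that $m_n$ is bounded. The functions $v_n$ are therefore asymptotically equicontinuous, and a subsequence converges locally uniformly to a continuous $v$ with the same growth bound.

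**(iv) The limit equation.** Put
$$F_n(M)=\max_a\{\operatorname{Tr}(A_n(0,0,a)M)+f_n(0,0,a)\}.$$
These functions are convex and uniformly elliptic, and $F_n(0)=m_n$. A subsequence converges locally uniformly to some $F$. If $\sigma$ does not depend on $a$, then $F$ is affine.

We follow Barles and Souganidis (1991). Let $\phi\in C_b^\infty$ touch $v$ strictly from above, locally, at a point with $s>0$. The maxima of $v_n-\phi$ over the grid points of a small fixed neighborhood converge to that point. One step leaves the neighborhood with probability $O(e^{-c/h_n})$. At these maxima, the recursion, Itô's formula, the growth bound and (5) give
$$0\le h_n\big(\phi_s+F_n(D^2\phi)\big)+o(h_n).$$
Touching from below gives the reverse inequality. Hence $v_s+F(D^2v)=0$ in the viscosity sense, and $v\in\mathcal P$ by Lemma 10. This contradicts the distance bound in step (i). ∎

### B.2 The Last Diffusion Step

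Fix $k$ and $a$, and put $\tau=k\delta$, $t=T-\tau$ and $G=\tau^{-(1+\beta)/2}$. For each $x_0$ there is a polynomial $p=p_{x_0}$ of degree at most two in $x$ with $|Dp(x_0)|\le C$, $|D^2p|\le C\tau^{-1/2}$ and
$$|V(t+\delta,x)-p(x)|\le CG(\sqrt\delta+|x-x_0|)^{2+\beta}\qquad\text{for all }x.\tag{6}$$
If $k\le n_0^2+1$, the constant $V(t+\delta,x_0)$ works by (1). Otherwise, use Proposition 11 and (4) at $(t+\delta,x_0)$ with $\rho=n_0\sqrt\delta$, and take $R=\sqrt\tau$ to bound $D^2p$.

Let $u$ solve $u_s+\mathcal L^au+r=0$ on $[t,t+\delta)$ with terminal value $V(t+\delta,\cdot)$. Then $u(t,\cdot)=Q^{(k)}(\cdot,a)$. Put
$$c_*=(\mathcal L^ap+r)(t,x_0),\qquad f=\mathcal L^ap+r-c_*,\qquad\phi=u-p-(t+\delta-s)c_* .$$
Then $\phi_s+\mathcal L^a\phi+f=0$ and $|f|\le C\tau^{-1/2}(\delta^{\alpha/2}+|x-x_0|)$.

On $[t,t+\delta]\times B_{\sqrt\delta}(x_0)$, the parabolic $\alpha$-Hölder seminorm of $f$ is at most $C\tau^{-1/2}\le CG$. The Feynman–Kac formula and (6) give $|\phi|\le CG\delta^{1+\beta/2}$ there. The linear interior Schauder estimate on this cylinder yields
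$$|D^2u(t,x_0)-D^2p|\le CG\delta^{\beta/2},\qquad[D^2u(t,\cdot)]_{\alpha;B_{\sqrt\delta/2}(x_0)}\le CG\delta^{(\beta-\alpha)/2}.\tag{7}$$
Since $G\delta^{\beta/2}\le\tau^{-1/2}$, this proves the first bound in (2). It also proves the second for distances below $\sqrt\delta/2$.

If $\rho=|x_0-x_1|\ge\sqrt\delta/2$, then (6) gives $|p_{x_0}-p_{x_1}|\le CG\rho^{2+\beta}$ on $B_\rho(x_0)$. The Hessians of these polynomials thus differ by at most $CG\rho^\beta$. By (7),
$$|D^2u(t,x_0)-D^2u(t,x_1)|\le CG\rho^\beta\le CG\delta^{(\beta-\alpha)/2}\rho^\alpha.\qquad∎$$

## Appendix C. Construction of the Example

**(i) Two radial profiles.** Put $\theta=\beta/2$ and $m=d/2\ge1$. Kummer's equation
$$z\phi''+(m-z)\phi'+\theta\phi=0\tag{8}$$
has the solutions $\phi_-=-{}_1F_1(-\theta;m;z)$ and $\phi_+=U(-\theta,m,z)$ (Olver et al., 2010, Chapter 13).

The power series of $\phi_-$ has constant term $-1$, and all its other coefficients are positive. So $\phi_-$ is increasing and strictly convex on $[0,\infty)$, with a unique zero $z_-$ there.

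The second solution satisfies
$$\phi_+'(z)=\frac\theta{\Gamma(1-\theta)}\int_0^\infty e^{-zs}s^{-\theta}(1+s)^{m+\theta-1}\,ds.$$
It is therefore increasing and strictly concave. Also $\phi_+'\ge cz^{-m}$, so $\phi_+(0+)=-\infty$; this is where $d\ge2$ is needed. Substituting $s\mapsto s/z$ and using (8) shows that $z^{-\theta}\phi_+(z)$ is a smooth function of $1/z\in[0,\infty)$, equal to $1$ at $1/z=0$. Thus $\phi_+$ has a unique zero $z_+>0$.

At a zero, (8) reads $z\phi''=(z-m)\phi'$. Hence $z_+<m<z_-$. Set
$$\lambda=\frac1{4z_-}<\Lambda=\frac1{4z_+}.$$

**(ii) A self-similar solution.** Let $a^*(t,x)=\lambda$ if $|x|^2<t$, and $a^*(t,x)=\Lambda$ otherwise. Define
$$w(t,x)=t^\theta\,\frac{\phi_\pm(z_\pm|x|^2/t)}{z_\pm\phi_\pm'(z_\pm)},$$
using the sign of $|x|^2-t$. The two pieces vanish on the paraboloid $|x|^2=t$, and their first derivatives agree there. Off the paraboloid, (8) gives
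$$w_t+a^*\Delta w=0.\tag{9}$$
Away from $(0,0)$, each piece is smooth up to the boundary of its region, including $t=0$. There $w(0,x)=c_0|x|^\beta$ with $c_0>0$. Put $\varrho=(t+|x|^2)^{1/2}$. Homogeneity and compactness of $\{\varrho=1\}$ give
$$|w|+\varrho|Dw|+\varrho^2(|D^2w|+|w_t|)\le C\varrho^\beta,\qquad\partial_{|x|}w\ge c|x|\varrho^{\beta-2}.\tag{10}$$

Let $c_1=c_0/(\Lambda(2+\beta)(d+\beta))$ and
$$u(t,x)=c_1|x|^{2+\beta}-\int_0^tw(s,x)\,ds.$$
The bound $|D^2w|\le Cs^{\theta-1}$ is integrable, and $D^2w(s,\cdot)$ is continuous at $x$ unless $s=|x|^2$. So $u\in C^{1,2}$ by dominated convergence. The function $w/a^*$ is continuous, equals $\Delta u$ at $t=0$, and has time derivative $-\Delta w$ by (9). Hence $\Delta u=w/a^*$, and
$$u_t+a\Delta u=-(1-a/a^*)\,w .$$

**(iii) The reward and payoff.** Take a smooth radial cutoff $0\le\chi\le1$ that equals $1$ on $B_2$ and vanishes outside $B_3$. For $0\le t\le1$ and $a\in[\lambda,\Lambda]$, put $\bar u=\chi u$, $\bar w=\chi w+1-\chi$, and
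$$\ell=(1-a/a^*)\,\bar w=(1-a/\Lambda)\,\bar w^++(a/\lambda-1)\,\bar w^-\ge0.\tag{11}$$
Define
$$r=-\ell-\bar u_t-a\Delta\bar u,\qquad g=\bar u(1,\cdot).$$
The reward vanishes on $B_2$, is smooth for $|x|>1$, and equals $a/\Lambda-1$ outside $B_3$. So $r\in C_b^\infty$. The payoff has compact support and a Lipschitz Laplacian, so $g\in C^{2,\alpha}$ for all $\alpha<1$. Assumption 1 holds for every $\alpha$.

**(iv) The ellipticity ratio.** Let $\pi(z)=z^{m-1}e^{-z}/\Gamma(m)$, a probability density with mean $m$. Equation (8) says that $(z\pi\phi')'=-\theta\pi\phi$. Take $\psi=(z_--z)^+$ with $\phi=\phi_-$, or $\psi=(z-z_+)^+$ with $\phi=\phi_+$. Multiply by $\psi^2/\phi$ and integrate by parts. The boundary terms vanish, so
$$\theta\int\psi^2\pi=\int z\pi\Big(2\psi\psi'\frac{\phi'}\phi-\psi^2\frac{\phi'^2}{\phi^2}\Big)\le\int z\pi\psi'^2\le m.$$
By Jensen's inequality, $\int\psi^2\pi\ge(z_\pm-m)^2$. Thus $|z_\pm/m-1|\le2/\sqrt{\beta d}$, which proves Theorem 5(iii).

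## Appendix D. Proof of Theorem 5(i) and (ii)

Put $e=\bar u-V$ on $\mathbb T\times\mathbb R^d$. This function is bounded and radial, and $e(1,\cdot)=0$. By Itô's formula, along grid times,
$$e(s,X_s)+\int_t^s\ell\ \text{ is a submartingale under every grid control, and a martingale under the greedy one.}\tag{12}$$
We call $\int\ell$ the *loss*. In particular, $e\ge0$. The *sampled feedback* is the grid control that uses $a^*(s,X_s)$ on the step beginning at $s$.

Itô's formula also applies to $w$ and $\bar w$ for $t\ge\delta$, because their first derivatives are Lipschitz there and the diffusion is nondegenerate (Krylov, 1980, Chapter 2).

### D.1 First-Order Accuracy

**Lemma 12.** *Under the sampled feedback from $(t,x)$, for grid times $\delta\le t\le t'\le1$,*
$$\mathbb E\int_t^{t'}\ell\le C\delta\min\{1,(t'+|x|^2)^\theta\}.$$
*Consequently, $0\le e\le C\delta$.*

*Proof.* Write $\bar w_s=\bar w(s,X_s)$. Consider one step $[s_0,s_1]$, and let $\mathbb E_0$ be conditional expectation at time $s_0$. By (10), there is a martingale $M$ on this step with $M_{s_0}=\bar w_{s_0}$ and
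$$|\bar w_s-M_s|\le\eta:=C(s_1^\theta-s_0^\theta).$$
If $\bar w_{s_0}\ge0$, the action is $\Lambda$, so $\ell\le C\bar w^-$. Since $M^-$ is a submartingale,
$$\mathbb E_0\bar w_s^-\le\mathbb E_0M_{s_1}^-+\eta=\tfrac12\big(\mathbb E_0|M_{s_1}|-|\bar w_{s_0}|\big)+\eta\le\tfrac12\big(\mathbb E_0|\bar w_{s_1}|-|\bar w_{s_0}|\big)+2\eta .$$
If $\bar w_{s_0}<0$, the same argument applies to $\bar w^+$. These bounds telescope, so the expected loss is at most $C\delta(\mathbb E|\bar w_{t'}|+t'^\theta)$. Now use $|\bar w|\le C\min(1,\varrho^\beta)$.

The bound on $e$ follows from (12) with $t'=1$. For $t=0$, add the loss of the first step, which is at most $C\delta$. ∎

Since $\ell\ge0$, Itô's formula gives $V\le V^*\le\bar u$. Lemma 12 therefore shows that $V^*=\bar u$ and proves the first claim in Theorem 5(ii).

### D.2 Oscillation of the Error near the Singularity

Put $L=\log(1/\delta)$. Call a quantity *negligible* if it is $O(\delta^j)$ for every $j$. Under any control, $X$ is a Brownian motion run with a clock whose speed lies in $[2\lambda,2\Lambda]$. On a fixed time interval of length $h$, we have the following facts.

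- **(a)** For fixed $c>0$, the probability that $X$ moves by more than $cL\sqrt h$ is negligible.
- **(b)** The probability that $\int|X_s|^2ds\le h^2/L^2$ is negligible. This follows by time change from the bound $\mathbb P(\int_0^1|x+W_s|^2ds\le\eta)\le Ce^{-c/\eta}$, which is uniform in $x$. That bound combines Anderson's inequality with the Cameron–Martin small-ball estimate (Li and Shao, 2001).
- **(c)** The expected time that $(s,X_s)$ spends in a Borel set $\Gamma$ is at most $C(h^{d/2}|\Gamma|)^{1/(d+1)}$. This is Krylov's estimate (Krylov, 1980, Chapter 2).

We also need a consequence of Lemma 9. Let $s$ and $s+h$ be grid times. Suppose that controlled paths from $(s,x)$ and $(s,y)$ leave a ball $\Omega$ before time $s+h$ with negligible probability. Copy the greedy control of one point from the other. By (11) and (12), up to a negligible error,
$$|e(s,x)-e(s,y)|\le C|x-y|\Big(h\sup_{[s,s+h]\times\Omega}|D\bar w|+h^{-1/2}\operatorname*{osc}_\Omega e(s+h,\cdot)\Big).\tag{13}$$

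Define
$$\omega(\rho)=\sup\{|e(t,x)-e(t,y)|:\ t\in\mathbb T,\ \delta\le t\le\rho^2,\ |x|,|y|\le\rho\}.$$

**Lemma 13.** *For every $\varepsilon>0$ and all sufficiently small $\delta$, we have $\omega(\rho)\le\delta^{1-\varepsilon}\rho^\beta$ for all $\rho\ge\sqrt\delta$.*

*Proof.* Take $\varepsilon$ small, and put $\kappa=\delta^{-\varepsilon}$, $\eta=\kappa^{-2(d+1)}$ and $R=\kappa\rho$. We first assume that
$$RL\le1,\qquad\delta R^\beta+\omega(RL)\le\eta\rho^{2+\beta},\tag{14}$$
and prove that
$$\omega(\rho)\le CL^3\big(\delta R^\beta+\kappa^{-\beta}\omega(RL)\big).\tag{15}$$
Note that (14) implies $\rho\ge\kappa^2\sqrt\delta$. Negligible errors will be absorbed into $\delta R^\beta$.

**(i) Two processes with small loss.** Take $t,x,y$ as in the definition of $\omega(\rho)$. Let $X$ follow the sampled feedback from $(t,x)$, and let $Y$ follow the greedy control from $(t,y)$, with independent noises. Let $t_1$ and $t_2$ be the first grid times at or after $\rho^2$ and $R^2$. By (a), both paths stay in $B_{RL/2}$ until $t_2$, except with negligible probability.

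By Lemma 12, the expected loss of $X$ until $t_2$ is at most $C\delta R^\beta$. Compare $Y$ with the sampled feedback from $(t,y)$, using (12). This shows that the expected loss of $Y$ until $t_2$ is at most $C\delta R^\beta+\omega(RL)$. By (14), both expected losses are at most $C\eta\rho^{2+\beta}$.

**(ii) The profile is almost a martingale.** Let
$$\Gamma=\{(s,x):\ t_1\le s\le t_2,\ \big||x|-\sqrt s\big|\le\eta\sqrt s\}.$$
Then $|\Gamma|\le C\eta R^{d+2}$. For $s\in[t_1,t_2]$ and outside $\Gamma$, (10) gives $|\bar w|\ge c\eta\rho^\beta$, and so $|a-a^*|\le C\ell/(\eta\rho^\beta)$. By (c) and step (i), each process satisfies
$$\mathbb E\int_{t_1}^{t_2}|a_s-a^*|\,ds\le CR^2\eta^{1/(d+1)}+C\rho^2\le C\rho^2 .$$
By (9), the drift of $w$ along either process is $(a_s-a^*)\Delta w$, and $|\Delta w|\le C\rho^{\beta-2}$ for $s\ge t_1$. Consider
$$Z_s=\pm\big(w(s,X_s)-w(s,Y_s)\big),\qquad t_1\le s\le t_2,$$
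with the sign chosen so that $Z_{t_1}\ge0$. Its drift has expected total variation at most $C\rho^\beta$. Also $\mathbb EZ_{t_1}\le C\rho^\beta$.

**(iii) The radii meet.** By independence, (10) and (b), the quadratic variation of $Z$ is at least
$$c(RL)^{2\beta-4}\int_{t_1}^{t_2}|X_s|^2ds\ge cR^{2\beta}L^{-6},$$
except with negligible probability. Since $w$ is strictly increasing in $|x|$, we have $Z_s=0$ exactly when $|X_s|=|Y_s|$. By Lemma 8, the radii fail to meet during $[t_1,t_2]$ with probability at most $CL^3\kappa^{-\beta}$.

Let $S$ be the first grid time at or after the first such meeting, and let $S=t_2$ if there is none. Optional stopping in (12), together with $\ell\ge0$, gives
$$e(t,x)-e(t,y)\le C\delta R^\beta+\mathbb E[e(S,X_S)-e(S,Y_S)].$$
The event of no meeting contributes at most $CL^3\kappa^{-\beta}\omega(RL)$.

On the event of a meeting, $\big||X_S|-|Y_S|\big|\le L\sqrt\delta$ except with negligible probability, by (a) and a union bound over the steps. Since $e$ is radial, we may place the two points on the same ray. Apply (13) with $\Omega=B_{RL}$ and a grid duration $h\in[\kappa^2\delta,2\kappa^2\delta]$. The difference of the values of $e$ is at most
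$$CL\sqrt\delta\,\big(h\rho^{\beta-1}+h^{-1/2}\omega(RL)\big)\le CL\big(\delta\rho^\beta+\kappa^{-1}\omega(RL)\big).$$
This proves (15).

**(iv) Iteration over scales.** Put $\rho_j=(\kappa L)^{-j}$, and consider the indices $j\ge0$ with $\rho_j\ge\kappa^{d+2}\sqrt\delta$. They satisfy $j\le1/(2\varepsilon)$. We claim that
$$\omega(\rho_j)\le(C'L^4)^j\,\kappa\delta\rho_j^\beta .$$
Lemma 12 gives the case $j=0$. For the inductive step, take $\rho=\rho_{j+1}$, so that $RL=\rho_j$. Since $\beta<1$ and $j$ is bounded, for small $\delta$ we have
$$\delta R^\beta+\omega(RL)\le\kappa^2\delta\rho^\beta\le\eta\rho^{2+\beta}.$$
So (14) holds, and (15) gives the claim for $j+1$.

For every $\rho\in[\sqrt\delta,1]$, one of these indices satisfies $\rho\le\rho_j\le\kappa^{d+3}L\rho$. Hence $\omega(\rho)\le\kappa^{d+5}\delta\rho^\beta$. For $\rho\ge1$, use Lemma 12. Finally, replace $\varepsilon$ by $\varepsilon/(d+5)$. ∎

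### D.3 Oscillation of the Error on the Diffusion Scale

**Lemma 14.** *For every $\varepsilon>0$ and all sufficiently small $\delta$,*
$$|e(\delta,x)-e(\delta,x_0)|\le\delta^{1+\beta/2-\varepsilon}\qquad\text{whenever }|x-x_0|\le\sqrt\delta .$$

*Proof.* Take $\varepsilon$ small, and put $\kappa=\delta^{-\varepsilon}$ and $\rho=\min(|x_0|,1)$. Since $\varepsilon$ is arbitrary, it suffices to prove the bound $C\kappa^6\delta^{1+\beta/2}$. If $\rho\le\kappa^5\sqrt\delta$, this follows from Lemma 13. Assume that $\rho>\kappa^5\sqrt\delta$, and let $H$ be the first grid time at or after $\rho^2/L^2$.

**(i) A preliminary Lipschitz bound.** On $[\delta,2H]\times B_{\rho/2}(x_0)$ we have
$$a^*=\Lambda,\qquad\bar w\ge c\rho^\beta,\qquad|D\bar w|\le C\rho^{\beta-1}.$$
By Lemmas 12 and 13, the spatial oscillation of $e$ on this cylinder is at most $C\kappa\delta\rho^\beta$. By (a), a path moves by more than $\rho/16$ within time $2H$ with negligible probability.

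Apply (13) with $h\in[\kappa^4\delta,2\kappa^4\delta]$. For grid times $s\in[\delta,H]$ and $y,y'\in B_{\rho/4}(x_0)$, up to a negligible error,
$$|e(s,y)-e(s,y')|\le C\kappa^{-1}\sqrt\delta\,\rho^\beta|y-y'| .$$

**(ii) The recursion is locally linear.** Let $P_a$ be convolution with the centered Gaussian density $p_a$ of covariance $2a\delta I$. The derivative $\partial_ap_a$ has integral zero, and $|\partial_ap_a(y)|\le C(1+|y|^2/\delta)p_a(y)$. Step (i) therefore gives
$$|P_ae(s,\cdot)-P_\Lambda e(s,\cdot)|\le C(\Lambda-a)\kappa^{-1}\delta\rho^\beta\qquad\text{on }B_{\rho/8}(x_0).$$
From this ball, holding $a$ during $[s-\delta,s]$ has expected loss at least $c(\Lambda-a)\delta\rho^\beta$, which dominates the last bound. Holding $\Lambda$ has negligible expected loss. By (12), the difference $e(s-\delta,\cdot)-P_\Lambda e(s,\cdot)$ is negligible on $B_{\rho/8}(x_0)$ for $2\delta\le s\le H$.

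**(iii) Gaussian smoothing.** Iterate step (ii) along the process with constant action $\Lambda$. On $B_{\rho/16}(x_0)$, the function $e(\delta,\cdot)$ differs negligibly from the convolution of $e(H,\cdot)$ with the Gaussian of covariance $2\Lambda(H-\delta)I$. The translates of this Gaussian by $x$ and $x_0$ have total variation distance at most $CL\sqrt\delta/\rho$. Their mass outside $B_{\rho/2}(x_0)$ is negligible. Hence
$$|e(\delta,x)-e(\delta,x_0)|\le CL\kappa\,\delta^{3/2}\rho^{\beta-1}\le CL\kappa\,\delta^{1+\beta/2}.\qquad∎$$

### D.4 Synthesis

Put $u_0=V^*(0,\cdot)=c_1\chi|x|^{2+\beta}$, and abbreviate $Q^{(N)}(\cdot,a)$ to $Q$. Then
$$Q=P_au_0+P_a\big(\bar u(\delta,\cdot)-u_0\big)-P_ae(\delta,\cdot)+\int_0^\delta\mathbb E\,r(s,\cdot+\sqrt{2a}\,W_s,a)\,ds.$$
The four terms are controlled by the following facts.

- The Hessian $D^2u_0$ is globally $\beta$-Hölder.
- By (10), $\|D^2(\bar u(\delta,\cdot)-u_0)\|_\infty\le C\delta^{\beta/2}$.
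- By Lemma 14 applied along a segment, $|e(\delta,x)-e(\delta,y)|\le\delta^{1+\beta/2-\varepsilon}(1+|x-y|/\sqrt\delta)$ for all $x,y$.
- Every spatial derivative of the reward term is $O(\delta)$.

Differentiate the Gaussian kernel, whose derivatives have integral zero. For every $\varepsilon>0$ and small $\delta$, we obtain
$$\|D^2Q-D^2u_0\|_\infty+\sqrt\delta\,\|D^3Q\|_\infty\le C\delta^{\beta/2-\varepsilon}.\tag{16}$$

**(i) Upper bound on the seminorm.** Let $\alpha\ge\beta$. For $|x-y|\le\sqrt\delta$, use the bound on $D^3Q$. For $|x-y|\ge\sqrt\delta$, use the first term of (16) and the Hölder continuity of $D^2u_0$. In both cases,
$$|D^2Q(x)-D^2Q(y)|\le C\delta^{-(\alpha-\beta)/2-\varepsilon}|x-y|^\alpha .$$

**(ii) Lower bound on the seminorm.** Near the origin, $|D^2u_0(x)-D^2u_0(0)|=c|x|^\beta$. At $|x|=\delta^{1/2-2\varepsilon/\beta}$, this equals $c\delta^{\beta/2-2\varepsilon}$ and dominates the error in (16). Therefore
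$$\frac{|D^2Q(x)-D^2Q(0)|}{|x|^\alpha}\ge c\,\delta^{-(\alpha-\beta)(1/2-2\varepsilon/\beta)}.$$
For small $\varepsilon$, this point tends to the origin as $\delta\to0$. Since $\varepsilon$ is arbitrary, Theorem 5(i) follows.

**(iii) The rate for the Hessians.** The upper bound in Theorem 5(ii) is contained in (16). For the lower bound, take $|x|=\delta^{1/2+2\varepsilon/(1-\beta)}$. The bound on $D^3Q$ gives $|D^2Q(x)-D^2Q(0)|\le C\delta^\varepsilon|x|^\beta$. Hence
$$\|D^2Q-D^2u_0\|_\infty\ge c|x|^\beta=c\,\delta^{\beta/2+2\beta\varepsilon/(1-\beta)} .$$
Since $\varepsilon$ is arbitrary, the proof of Theorem 5 is complete. ∎
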